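# Sampling with a Dictionary of Physical Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Enhanced sampling speeds up a molecular simulation by biasing it along a few coordinates with physical meaning. Such coordinates can be selected from a dictionary, but only from data that already cover the states one hopes to find. We show that the selection can be skipped. First, we give an interacting Langevin sampler whose cost from a cold start is polynomial in that of the best bias the dictionary can express, for any smooth potential. Second, if some unknown $s$ of the $p$ dictionary functions explain the first $m$ diffusion coordinates, then the Gibbs measure can be sampled at a cost linear in $1/\lambda_{m+1}$ and, for fixed $s$, polynomial in $p$ and the energy scale. Neither result requires mixing on the level sets of the coordinates. Both cover systems in which the exact free energy bias is exponentially slow.

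---

Many high-dimensional systems owe their long time scales to a few degrees of freedom. In a molecule, for example, a torsion may stay in one energy well for a time exponential in the height of the barrier. Enhanced sampling methods add a potential that depends on such coordinates, cross the barriers quickly, and undo the change by reweighting. Their success depends on the choice of coordinates.

Koelle et al. (2018) made this choice a statistical problem. A scientist supplies a *dictionary* $\mathcal G=\{g_1,\dots,g_p\}$, and a subset $g_S$ *explains* the diffusion coordinates $\phi$ if $\phi=h\circ g_S$ for some $h$. Their ManifoldLasso estimates $S$ from a sample. They name enhanced sampling as an application, and note that it needs a preliminary simulation. This need is circular. A simulation that misses a state says nothing about the coordinate leading to it, and one that finds all the states has already done the hard part.

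We prove that it is enough for the dictionary to *contain* good coordinates, in either of two senses.

1. **Some bias along them works.** Suppose an unknown bias, built from unknown dictionary functions, gives a fast sampler. Then DictionaryWalk samples at a cost polynomial in the cost of that sampler (Theorem 5 and Corollary 6). The unknown bias need not be the free energy.
2. **They explain the slow modes.** Suppose $\phi_{1:m}=h\circ g_S$ for an unknown $S$, exactly or up to a quantified residual. Then DictionaryClock samples at a cost governed by $1/\lambda_{m+1}$ in place of $1/\lambda_1$ (Theorems 8 and 9, and Corollary 10).

Neither algorithm is given samples, eigenfunctions, free energies or the locations of the wells.

Section 1 states the problem and Section 2 collects background. Section 3 describes the algorithms and Section 4 relates them to earlier work. The guarantees are proved in Section 5. Section 6 gives examples, and Section 7 concludes. The Appendix proves an elliptic estimate.

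## 1 Problem formulation and assumptions

The configuration space $\mathcal M$ is a closed connected Riemannian manifold of any dimension. The target is the probability measure $\mu\propto e^{-V}$, with $V$ smooth. The $L^2$ norm $\|\cdot\|$, the norm $\|\cdot\|_1$, inner products and variances refer to $\mu$ unless marked otherwise. For a positive function $w$ we write
$$\mathcal E_w(f,f')=\int\nabla f\cdot\nabla f'\,w\,d\mu,\qquad \mathcal E_w(f)=\mathcal E_w(f,f),\qquad \mathcal E=\mathcal E_1 .$$

The Langevin generator is $\mathcal L=\Delta-\nabla V\cdot\nabla$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\mathcal L$, with orthonormal eigenfunctions $\phi_k$. These are the Diffusion Maps coordinates in the Fokker–Planck normalization (Coifman and Lafon, 2006).

We can draw from an initial law $f_0\mu$, with entropy $H_0=\int f_0\log f_0\,d\mu$. The uniform law, for instance, has $H_0\le\operatorname{osc}V$ and $\operatorname{Var}f_0\le e^{\operatorname{osc}V}$. The goal is a point whose law is close to $\mu$ in total variation (TV). The *cost* is the total time for which diffusions are simulated.

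**Windows.** Biases are built from smooth *windows* $\psi_1,\dots,\psi_R$ satisfying
$$\psi_1\equiv1,\qquad e^{-\Lambda}\le\psi_i\le1,\qquad|\nabla\log\psi_i|\le L,\qquad\Lambda\ge1. \tag{1}$$

Theorems 5 and 9 hold for any such family. The main one comes from a dictionary of smooth functions $g_j:\mathcal M\to\mathbb T=\mathbb R/\mathbb Z$, such as torsions. Fix a support size $s$ and an integer resolution $N\ge4$. The *dictionary windows* are the constant $1$ and the functions
$$\psi_{S,z}=\exp\Big(-N^2\sum_{j\in S}\sin^2\pi(g_j-z_j)\Big),\qquad |S|=s,\quad z\in(N^{-1}\mathbb Z/\mathbb Z)^S. \tag{2}$$
They satisfy (1) with $R=1+\binom psN^s$, $\Lambda=sN^2$ and $L=\pi sN^2\max_j\|\nabla g_j\|_\infty$.

A positive function $W$ on $\mathbb T^s$ is *resolved* if $|\log W(z)-\log W(z')|\le N|z-z'|_\infty$.

**Explanations.** A support $S$ is *$\kappa$-regular* if two conditions hold:

- the Gram matrix of $(\nabla g_j)_{j\in S}$ has its eigenvalues in $[1/\kappa,\kappa]$ everywhere;
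- the density $q$ of $g_S$ under $\mu$ is resolved.

For coordinate functions on a flat torus, these hold with $\kappa=1$ once $N\ge s\max_j\|\partial_jV\|_\infty$.

For such $S$, let $\mathcal V_S=\{u\circ g_S:u\in H^1(\mathbb T^s)\}$. The *residual time* $\tau(S)$ is the least constant such that
$$\operatorname{Var}f\le\tau(S)\,\mathcal E(f)\quad\text{for all }f\text{ that are }\mathcal E\text{-orthogonal to }\mathcal V_S. \tag{3}$$
For these $f$ and any $h_k\in H^1(\mathbb T^s)$ we have $\langle f,\phi_k\rangle=\mathcal E(f,\phi_k-h_k\circ g_S)/\lambda_k$. Expanding the variance gives, for every $m$,
$$\tau(S)\le\frac1{\lambda_{m+1}}+\sum_{k=1}^m\frac{\mathcal E(\phi_k-h_k\circ g_S)}{\lambda_k^2}. \tag{4}$$

The sum vanishes for an exact explanation. It is a gradient regression error like the one in ManifoldLasso, but a stricter one. The weights are $\lambda_k^{-2}$ instead of $\lambda_k^{-1}$, and the regression coefficients must be the derivatives of $h_k$.

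## 2 Biased diffusions and their time scales

**The biased process.** A *bias* is a smooth positive function $w$. The $w$-biased process has generator $\mathcal L_w=\mathcal L+\nabla\log w\cdot\nabla$ and invariant measure proportional to $w\mu$. If $w$ is a nonnegative combination of windows, the added force is at most $L$.

When $\mu(w)=1$, let $t_{\rm rel}(w)$ be the least constant with $\operatorname{Var}_{w\mu}f\le t_{\rm rel}(w)\mathcal E_w(f)$ for all $f$. Rejection turns $1/\min w$ draws from $w\mu$, on average, into one draw from $\mu$. The natural cost of sampling with a known bias is therefore
$$\operatorname{cost}(w)=t_{\rm rel}(w)/\min w .$$

**The clock.** Reparametrize the $w$-biased process by the *clock* $\theta=\int dt/w(X_t)$. Its generator becomes $w\mathcal L_w$, which is symmetric in $L^2(\mu)$ with Dirichlet form $\mathcal E_w$. On the clock, $\mu$ is thus invariant for every $w$, and densities satisfy
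$$\frac d{d\theta}\operatorname{Var}f_\theta=-2\mathcal E_w(f_\theta). \tag{5}$$

**Mixtures of windows.** Put $\bar w=\sum_i\psi_i/\mu(\psi_i)$. The algorithms do not know this function. Below, $C_s$ denotes constants depending only on $s$.

**Lemma 1.** *For the dictionary windows and any resolved $W$,*
$$C_s^{-1}\,W\circ g_S\le\sum_zW(z)\psi_{S,z}\le C_s\,W\circ g_S .$$
*If $S$ is $\kappa$-regular, then $\bar w\ge C_s^{-1}N^s/(q\circ g_S)$.*

**Proof** Write $y=g_S-z\in[-\frac12,\frac12]^s$. Then $e^{-\pi^2N^2|y|^2}\le\psi_{S,z}\le e^{-4N^2|y|^2}$. The nearest grid point gives the lower bound, and $\sum_ze^{N|y|-4N^2|y|^2}\le C_s$ gives the upper bound. Similarly,
$$\mu(\psi_{S,z})\le q(z)\int e^{N|y|-4N^2|y|^2}dy\le C_sN^{-s}q(z).$$
The last claim follows from the first with $W=1/q$. ∎

## 3 The DictionaryWalk and DictionaryClock algorithms

### 3.1 Balancing walkers over the windows

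For $b\in\mathbb R^R$ let
$$w_b=\sum_ie^{b_i}\psi_i,\qquad r_i(x;b)=e^{b_i}\psi_i(x)/w_b(x).$$
We call $r_i$ the *share* of window $i$. DictionaryWalk moves $n$ walkers under a common bias $w_b$, with $b$ chosen so that all windows have comparable average shares. For positions $\mathbf x=(x_1,\dots,x_n)$, let $\hat b(\mathbf x)$ maximize the strongly concave function
$$\Psi(\mathbf x,b)=\frac1R\sum_ib_i-\frac1n\sum_{\ell}\log w_b(x_\ell)-\frac\eta2|b|^2,\qquad\eta=\frac1{2R\Lambda}. \tag{6}$$

**DictionaryWalk** (windows, number of walkers $n$, horizon $T$)

1. Draw $X_1,\dots,X_n$ independently from $f_0\mu$, and draw $t$ uniformly from $[0,T]$.
2. Until time $t$, move each walker as a $w_b$-biased process, with independent noises and with $b=\hat b(\mathbf X)$ evaluated at the current positions.
3. **Output** $X_\ell$ with probability proportional to $1/w_{\hat b}(X_\ell)$.

### 3.2 Lowering an optimistic bias

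DictionaryClock starts with biases that are too large, and lowers a window only after seeing it consume too much time. It keeps a table of integers $b_{ji}$, for stages $j\le J$ and windows $i\le R$.

A *run* starts from $f_0\mu$ and passes through the stages in order. Stage $j$ follows the process with bias
$$w^{(j)}=1+\sum_ie^{b_{ji}}\psi_i$$
until its clock has advanced by $6a$, where $a$ is a parameter. Meanwhile the pair $(j,i)$ accumulates the *charge* $\int e^{b_{ji}}\psi_i\,d\theta$. The first pair whose charge reaches a budget $B$ *interrupts* the run, which then ends. Since $dt=w^{(j)}d\theta$, a run costs at most $J(6a+RB)$.

**DictionaryClock** (windows, time scale $a$, bound $Y\ge\max(1,\operatorname{Var}f_0)$, accuracy $\varepsilon\le\frac12$)

1. Set $J=\lceil\log_2(Y/\varepsilon^2)\rceil$, $\delta=\varepsilon/(8JR)$ and $B=17a/\delta^2$.
2. Set $K=JR(\lceil\Lambda\rceil+J)+1$ and $n=\lceil3\delta^{-1}\log(JRK/\varepsilon)\rceil$. Initialize every $b_{ji}$ to $\lceil\Lambda\rceil$.
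3. For at most $K$ rounds, make $n$ independent runs. If some pair interrupts at least $2\delta n$ of them, lower $b_{ji}$ by one for one such pair. Otherwise leave the loop.
4. **Output** the end point of a fresh run.

**Tuning.** DictionaryWalk has no parameter that depends on $V$, and its error bound decreases in both $n$ and $T$. DictionaryClock needs an upper bound $a$ on the time scale in Theorem 8. Its table can be reused for any number of independent samples.

## 4 Related work

ManifoldLasso, TSLasso (Zhang et al., 2023) and the circular coordinate selection of Grande and Meilă (2026) all take as input a sample that covers the manifold. Biasing along estimated slow modes is widely practiced (McCarty and Parrinello, 2017; Bonati et al., 2021). Zhang et al. (2016) relate energy errors like those in (4) to the time scales of the projected dynamics. These works do not bound the cost of sampling.

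The convergence theory of adaptive biasing fixes the coordinate in advance and targets its free energy. Lelièvre et al. (2008) assume log-Sobolev inequalities on the level sets, and such constants also enter the analysis of umbrella sampling by Lee, Santana-Gijzen and Weare (2026). Lelièvre and Minoukadeh (2011) allow two channels, provided the free energy is a good bias in each. Chak et al. (2023) study biases that minimize asymptotic variance.

Other guarantees for multimodal targets rely on advice. Koehler et al. (2024) replace $\lambda_1$ by $\lambda_{m+1}$ when samples from $\mu$ are given, and Lee and Santana-Gijzen (2025) assume warm starts in the modes. To our knowledge, no earlier result competes with an arbitrary unknown bias, or derives a sampler from the mere existence of an explanation.

Several of our ingredients are borrowed.

- Mixtures of windows and of coordinates appear in Pfaendtner and Bonomi (2015) and Invernizzi et al. (2020). The function (6) is a regularized form of the objective behind the estimator of Shirts and Chodera (2008).
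- The closest relative of DictionaryWalk is the mean-field scheme of Lelièvre, Lin and Monmarché (2025), who view adaptive biasing as a gradient flow. The use of time-averaged Fisher information follows Balasubramanian et al. (2022).
- DictionaryClock combines the clock of Voter (1997), the penalization of visited states of Wang and Landau (2001), and optimistic initialization as in Brafman and Tennenholtz (2002).
- Inequality (10) is of the type introduced by Nash (1958). The truncation in the Appendix is standard for equations with $L^1$ data (Boccardo and Gallouët, 1989).

## 5 Theoretical results

### 5.1 Competing with the best bias

The *window time* $t_{\rm win}$ is the least constant such that, for every Lipschitz $F\not\equiv0$,
$$\frac{\operatorname{Var}F}{\|F\|^2}\le t_{\rm win}\,\max_i\frac{\mathcal E_{\psi_i}(F)}{\int F^2\psi_i\,d\mu}. \tag{7}$$
The window on the right may depend on $F$. Adding windows can only decrease $t_{\rm win}$, and $t_{\rm win}\le1/\lambda_1$. The first lemma shows that $t_{\rm win}$ is bounded by the cost of every bias the windows can express.

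**Lemma 2.** *Let $\mu(w)=1$, and suppose $w\le\tilde w\le Aw$ for a nonnegative combination $\tilde w$ of windows. Then $t_{\rm win}\le2A\operatorname{cost}(w)$.*

**Proof** Let $M$ be the maximum in (7), and put $x=A\,t_{\rm rel}(w)M$. Summing over windows gives
$$\mathcal E_w(F)\le\mathcal E_{\tilde w}(F)\le M\int F^2\tilde w\,d\mu\le AM\int F^2w\,d\mu .$$
With $c=\int Fw\,d\mu$, it follows that $\operatorname{Var}_{w\mu}F\le x(\operatorname{Var}_{w\mu}F+c^2)$. If $x\le\frac12$, then $c\ne0$ and $\operatorname{Var}_{w\mu}F\le2xc^2$. Hence
$$\frac{\operatorname{Var}F}{\|F\|^2}=\min_{\alpha\in\mathbb R}\|\alpha F-1\|^2\le\frac{\|F-c\|^2}{c^2}\le\frac{2x}{\min w}.$$
If $x>\frac12$, the final bound is trivial because $\min w\le1$. ∎

**Lemma 3.** *The map $\hat b$ is smooth and symmetric in the walkers, and*
$$\frac1n\sum_\ell r_i(x_\ell;\hat b)=\frac1R-\eta\hat b_i\ge\frac1{2R},\qquad\sum_i|\nabla_{x_1}\hat b_i|^2\le\frac{4L^2}{n^2\eta^2}. \tag{8}$$
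*The function $U(\mathbf x)=n\Psi(\mathbf x,\hat b(\mathbf x))$ satisfies $\operatorname{osc}U\le n\Lambda$ and $\nabla_{x_\ell}U=-(\nabla\log w_{\hat b})(x_\ell)$.*

**Proof** The equality in (8) is the first order condition. Smoothness follows from the implicit function theorem.

Summing the equality over $i$ gives $\sum_i\hat b_i=0$. If $\hat b_i-\hat b_{i'}>\Lambda$, then $r_i>r_{i'}$ everywhere by (1), while the equality orders their averages the other way. Hence $|\hat b_i|\le\Lambda$, which gives the bound $1/(2R)$.

Differentiating the first order condition gives
$$(\Sigma+\eta I)\nabla_{x_1}\hat b=-n^{-1}\nabla r(x_1;\hat b),$$
where $\Sigma\succeq0$ is the Hessian in $b$ of $n^{-1}\sum_\ell\log w_b(x_\ell)$. Since $|\nabla r_i|\le2Lr_i$ and $\sum_ir_i=1$, the gradient bound follows.

For each $b$ we have $\operatorname{osc}\log w_b\le\Lambda$, so $\operatorname{osc}U\le n\Lambda$. The formula for $\nabla U$ holds because $\partial_b\Psi=0$ at $\hat b$. ∎

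The walkers therefore follow the Langevin dynamics for $e^{-U}\mu^{\otimes n}$. We do not claim that they approach this measure. The next lemma shows that a small rate of entropy dissipation already makes the output correct.

**Lemma 4.** *Let $\mathbf X$ have a smooth, positive, symmetric density $\rho$ with respect to $\mu^{\otimes n}$. Put*
$$I=\mathbb E|\nabla_{x_1}(\log\rho+U)|^2,\qquad\sigma=(n\eta)^{-1/2}.$$
*Then the law $\nu$ of the point selected in Step 3 of DictionaryWalk satisfies*
$$\mathrm{TV}(\nu,\mu)\le6\sigma+\sqrt{3R\,t_{\rm win}(I+56L^2\sigma^2)}.$$

**Proof** We may assume $\sigma\le1/6$. The idea is to study one walker conditionally on a noisy copy of $\hat b$.

Let $\xi$ be independent of $\mathbf X$, with density $k(\xi)=\prod_i\sigma^{-1}\cos^2(\pi\xi_i/2\sigma)$ on $[-\sigma,\sigma]^R$. The scores $\partial_i\log k(\xi)$ are independent and centered, with variance $\pi^2/\sigma^2$. Define
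$$f_b(x)=\frac1{w_b(x)}\int\rho(x,\mathbf x')\,k\big(b-\hat b(x,\mathbf x')\big)\,d\mu^{\otimes(n-1)}(\mathbf x').$$
Then $f_b(x)w_b(x)$ is the joint density of $(X_1,\hat b+\xi)$, and $Z_b=\mathbb E\,k(b-\hat b)$ is the density of $\hat b+\xi$. The function $\sqrt{f_b}$ is Lipschitz because $\sqrt k$ is. When $Z_b>0$, put $\mu_b=f_b\mu/\mu(f_b)$.

We will use repeatedly that $r_i(\cdot\,;b)/r_i(\cdot\,;\hat b)\in[e^{-2\sigma},e^{2\sigma}]$ whenever $|b-\hat b|_\infty\le\sigma$.

*Energy of $\sqrt{f_b}$.* By Cauchy–Schwarz in $\mathbf x'$ and Lemma 3,
$$4\int\mathcal E_{w_b}(\sqrt{f_b})\,db\le\mathbb E\Big|\nabla_{x_1}(\log\rho+U)+\big(\nabla\log w_{\hat b}-\nabla\log w_{\hat b+\xi}\big)(X_1)-\sum_i\partial_i\log k(\xi)\,\nabla_{x_1}\hat b_i\Big|^2.$$
Since $\nabla\log w_b=\sum_ir_i\nabla\log\psi_i$, the second term has norm at most $L(e^{2\sigma}-1)\le4L\sigma$. By (8), the third has second moment at most $4\pi^2L^2\sigma^2$. Therefore
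$$4\int\mathcal E_{w_b}(\sqrt{f_b})\,db\le3(I+56L^2\sigma^2).$$

*Mass of each window.* By symmetry of $\rho$ and (8),
$$e^{b_i}\int f_b\psi_i\,d\mu=\mathbb E\big[r_i(X_1;b)\,k(b-\hat b)\big]\ge e^{-2\sigma}\,\mathbb E\big[(R^{-1}-\eta\hat b_i)\,k(b-\hat b)\big]\ge\frac{Z_b}{4R}. \tag{9}$$
Also $e^{b_i}\mathcal E_{\psi_i}\le\mathcal E_{w_b}$. So for $F=\sqrt{f_b}$, the maximum in (7) is at most $4R\,\mathcal E_{w_b}(F)/Z_b$.

The Hellinger bound on total variation gives $\mathrm{TV}(\mu_b,\mu)^2\le1-\mu(F)^2/\|F\|^2$, which is the left side of (7). Hence
$$\int Z_b\,\mathrm{TV}(\mu_b,\mu)^2\,db\le3R\,t_{\rm win}(I+56L^2\sigma^2).$$

*The output.* Put $c(b)=R^{-1}-\eta b_1$. Since $\psi_1=1$, symmetry and (8) give, for any Borel set $D$,
$$\nu(D)=\mathbb E\big[1_D(X_1)\,r_1(X_1;\hat b)/c(\hat b)\big].$$
As $\eta\le1/(2R)\le c(\hat b)$, the ratio $c(\hat b+\xi)/c(\hat b)$ lies in $[1-\sigma,1+\sigma]$. Replace $\hat b$ by $\hat b+\xi$, then use the first inequality of (9) with $i=1$:
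$$\nu(D)\ge e^{-2\sigma}(1-\sigma)\int\frac{e^{b_1}\mu(f_b)}{c(b)}\,\mu_b(D)\,db\ge e^{-4\sigma}\frac{1-\sigma}{1+\sigma}\int Z_b\,\mu_b(D)\,db .$$
The prefactor is at least $1-6\sigma$. Thus $\nu$ is within $6\sigma$ of $\int Z_b\mu_b\,db$, and Jensen's inequality completes the proof. ∎

**Theorem 5 (Error of DictionaryWalk).** *For every smooth $V$ and all windows satisfying (1), the output law $\nu$ of DictionaryWalk satisfies*
$$\mathrm{TV}(\nu,\mu)^2\le\frac{6R\,t_{\rm win}(H_0+\Lambda)}T+\frac{700\,R\Lambda\,(1+RL^2t_{\rm win})}n .$$

**Proof** For $t>0$ the joint density $\rho_t$ of the walkers is smooth, positive and symmetric. Let $I_t$ be the corresponding quantity in Lemma 4.

By the entropy dissipation identity, $\int\rho_t(\log\rho_t+U)\,d\mu^{\otimes n}$ decreases at rate $nI_t$. It starts below $nH_0+\max U$ and stays above $\min U$. Hence $\int_0^TI_t\,dt\le H_0+\Lambda$.

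By Lemma 4, the squared error at time $t$ is at most $72\sigma^2+6R\,t_{\rm win}(I_t+56L^2\sigma^2)$, where $\sigma^2=2R\Lambda/n$. Average over $t$ and use the convexity of $\mathrm{TV}^2$. ∎

**Corollary 6 (No selection is needed).** *Let $t^*$ be the infimum of $\operatorname{cost}(w)$ over all normalized biases*
$$w=\sum_{|S|=s}W_S\circ g_S$$
*in which each $W_S$ is resolved or zero. With the dictionary windows, DictionaryWalk has error at most $\varepsilon$ as soon as*
$$T\ge\frac{C_sR\,(H_0+\Lambda)\,t^*}{\varepsilon^2},\qquad n\ge\frac{C_sR\Lambda\,(1+RL^2t^*)}{\varepsilon^2}.$$

**Proof** Lemmas 1 and 2 give $t_{\rm win}\le C_st^*$. Apply Theorem 5. ∎

The corollary needs no rank or incoherence condition on the dictionary, and different barriers may be handled by different supports. Other windows can be added freely. For instance, the windows $e^{\alpha(V-\max V)}$, for finitely many $\alpha\in(0,1]$, make the algorithm also compete with the best weighted mixture of the corresponding temperatures.

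### 5.2 Sampling from the existence of an explanation

We now assume nothing about any biased process. Throughout, $C$ denotes constants depending only on $s$ and $\kappa$. Divide $\mathbb T^s$ into $N^s$ cubes of side $1/N$.

The next lemma says that a unit source drives a current $q\nabla u$ of polynomial size, however small $q$ is on the barriers. It is proved in the Appendix.

**Lemma 7.** *Let $S$ be $\kappa$-regular. Let $\tilde v$ be constant on each cube, with $\int\tilde vq=0$ and $\int|\tilde v|q\le1$. Suppose $u\in H^1(\mathbb T^s)$ satisfies*
$$\mathcal E(u\circ g_S,\zeta\circ g_S)=\int\tilde v\,\zeta\,q\,dz\quad\text{for all }\zeta\in H^1(\mathbb T^s).$$
*Then $\int q^2|\nabla u|^2dz\le CN^{2s-2}$.*

**Theorem 8 (Explanations give a Nash inequality).** *Let $S$ be $\kappa$-regular. With the dictionary windows and any $a\ge C(\tau(S)+N^{s-2})$, every $f\in H^1(\mathcal M)$ satisfies*
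$$\operatorname{Var}f\le a\,\mathcal E(f)+\|f-\mu(f)\|_1\sqrt{a\,\mathcal E_{\bar w}(f)}. \tag{10}$$

**Proof** Let $v=f-\mu(f)$, and let $P$ solve $-\mathcal LP=v$. Let $P_0$ be an $\mathcal E$-orthogonal projection of $P$ onto $\mathcal V_S$, which is closed by regularity. By (3),
$$\mathcal E(P-P_0)=\langle v,P-P_0\rangle\le\|v\|\sqrt{\tau(S)\,\mathcal E(P-P_0)}.$$
Thus $\mathcal E(P-P_0)\le\tau(S)\|v\|^2$.

Let $\Pi$ be the conditional expectation given the cube that contains $g_S$, and write $\Pi v=\tilde v\circ g_S$. Let $u$ solve the equation of Lemma 7 with this source, and put $P_1=u\circ g_S$. The difference $D=P_0-P_1$ lies in $\mathcal V_S$, so
$$\mathcal E(D)=\langle v-\Pi v,D\rangle=\langle v,D-\Pi D\rangle\le CN^{-1}\|v\|\sqrt{\mathcal E(D)}.$$
The last step is the Poincaré inequality on each cube, where $q$ varies by a bounded factor. Altogether,
$$\mathcal E(P-P_1)\le C(\tau(S)+N^{-2})\|v\|^2 .$$

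Since $\|\Pi v\|_1\le\|v\|_1$, Lemmas 1 and 7 give
$$\int\frac{|\nabla P_1|^2}{\bar w}\,d\mu\le CN^{-s}\int q^2|\nabla u|^2dz\le CN^{s-2}\|v\|_1^2 .$$

Finally, $\|v\|^2=\mathcal E(P-P_1,f)+\mathcal E(P_1,f)$. Apply Cauchy–Schwarz to both terms, with weight $\bar w$ in the second:
$$\|v\|^2\le C\|v\|\sqrt{(\tau(S)+N^{-2})\,\mathcal E(f)}+C\|v\|_1\sqrt{N^{s-2}\,\mathcal E_{\bar w}(f)} .$$
Young's inequality on the first term gives (10). ∎

The $L^1$ norm in (10) is what permits a cold start. For a probability density it never exceeds 2, even when the variance is exponentially large.

**Theorem 9 (Error of DictionaryClock).** *Suppose the windows satisfy (1) and (10). With probability at least $1-\varepsilon$, DictionaryClock finds a table for which the end point of a run is within $\varepsilon$ of $\mu$ in total variation. Its total cost is at most an absolute constant times $a\,(JR\Lambda/\varepsilon)^7$.*

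**Proof** Put $Y_j=2^{1-j}Y$. Call a table *valid* if, for all $j$ and $i$,
$$e^{b_{ji}}\mu(\psi_i)(1+Y_j)\ge1. \tag{11}$$
The initial table is valid by (1). For a valid table, $w^{(j)}\ge1+\bar w/(1+Y_j)$.

*Valid tables mix.* Ignore interruptions. We claim that the density at the start of stage $j$ has variance at most $Y_j$. This holds for $j=1$. Suppose it holds for $j$.

During stage $j$ the variance does not increase, so $\|f_\theta-1\|_1^2\le\min(4,Y_j)$. Since $(1+Y_j)\min(4,Y_j)\le5Y_j$, inequality (10) gives, with $E=\mathcal E_{w^{(j)}}(f_\theta)$,
$$\operatorname{Var}f_\theta\le aE+\sqrt{5aY_jE}\le6aE+Y_j/4 .$$
By (5), the variance falls at rate at least $Y_j/(12a)$ while it exceeds $Y_j/2$. After clock time $6a$ it is at most $Y_{j+1}$, which proves the claim. The final variance is at most $\varepsilon^2$, so the uninterrupted run ends within $\varepsilon/2$ of $\mu$.

*Entries that must not be lowered rarely interrupt.* Suppose the table is valid and lowering $b_{ji}$ would violate (11). Then $e^{b_{ji}}\mu(\psi_i)<e/(1+Y_j)$.

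Let $\varphi(x)$ be the probability that the charge of $(j,i)$ reaches $B$ in an uninterrupted stage started at $x$. Since $\mu$ is invariant on the clock, Markov's inequality gives
$$\mu(\varphi)\le\frac{6ea}{B(1+Y_j)}\le\frac{\delta^2}{1+Y_j}.$$
In the uninterrupted run, the stage starts from a density $f$ with $\|f\|^2\le1+Y_j$. So $(j,i)$ interrupts a run with probability at most $\langle f,\varphi\rangle\le\|f\|\sqrt{\mu(\varphi)}\le\delta$.

*The loop.* Call the test of a pair *wrong* in either of two cases:

- the pair has interruption probability at most $\delta$ and reaches the threshold $2\delta n$;
- it has interruption probability at least $4\delta$ and does not reach the threshold.

By the Chernoff bounds, each test is wrong with conditional probability at most $e^{-\delta n/3}\le\varepsilon/(JRK)$. Thus, with probability at least $1-\varepsilon$, no test is wrong.

On this event the table stays valid. Then $b_{ji}\ge-\log(1+Y)\ge-J$, so there are at most $K-1$ decrements and the algorithm leaves the loop. At that point every pair has interruption probability below $4\delta$. A run is therefore interrupted with probability at most $4\delta JR=\varepsilon/2$, and the error bound follows.

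The cost is at most $(Kn+1)J(6a+RB)$, which is of the stated order. ∎

**Corollary 10.** *Suppose that $\phi_{1:m}=h\circ g_S$ for some $m$, some smooth $h$ and some $\kappa$-regular $S$ of size $s$. Given only the dictionary, $s$, $\kappa$, $N$, $\operatorname{osc}V$ and a number $0<\gamma\le\lambda_{m+1}$, one can sample $\mu$ to accuracy $2\varepsilon$ from the uniform law at cost*
$$C\Big(\frac1\gamma+N^{s-2}\Big)\left(\frac{p^sN^{s+2}\,\big(\operatorname{osc}V+\log(1/\varepsilon)\big)}{\varepsilon}\right)^{7}.$$
*For an approximate explanation, the same holds when $1/\gamma$ bounds the right side of (4).*

**Proof** Combine (4) with Theorems 8 and 9, taking $Y=e^{\operatorname{osc}V}$. ∎

The guarantee also survives errors in the potential. If $e^{-\alpha}\le d\mu'/d\mu\le e^{\alpha}$, comparing (10) term by term shows that it holds for $\mu'$ with constant $4e^{6\alpha}a$. It is therefore enough that the dictionary explain the slow modes of *some* potential within bounded distance of $V$.

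## 6 Examples

### 6.1 A system where the free energy is a bad bias

We use the following theorem of Holley, Kusuoka and Stroock (1989). For smooth $U$ on a closed connected manifold, the relaxation time of $e^{-\beta U}$ equals $e^{\beta D}$ up to powers of $\beta$, as $\beta\to\infty$. Here the *depth* is
$$D=\max_{x,x'}\Big[\inf_{\text{paths }x\to x'}\max U-U(x)-U(x')\Big]+\min U .$$

Take the flat torus $\mathbb T^2$, with coordinates $(x,y)$ and the single dictionary function $g_1=x$. Let $c(x)$ be smooth and even, zero on $[-\frac14,\frac14]$, and strictly increasing on $[\frac14,\frac12]$ to $c(\frac12)=1$. Let $W(x)\ge0$ be a smooth bump of height 1 supported in $(-\frac14,\frac14)$. Put
$$G=c(x)\sin^22\pi y+(1-c(x))\sin^2\pi y,\qquad V=\beta(W+2c+G).$$
Choose $N$ to be a large multiple of $\beta$, rounded up. Then $S=\{1\}$ is $1$-regular and $e^{\beta W}$ is resolved.

**Proposition 11.** *In this system, the unbiased process and the process with the exact free energy bias $1/q$ both have relaxation times exponential in $\beta$. However, $t^*$ and $\tau(S)$ are polynomial in $\beta$.*

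**Proof** Write $\lesssim$ for inequality up to powers of $\beta$.

Every path between the zeros $(\pm\frac14,0)$ of $W+2c+G$ reaches height 1, so the unbiased process is exponentially slow.

Up to powers of $\beta$, we have $q=e^{-\beta(W+2c)}$, and the measure biased by $1/q$ is $e^{-\beta G}$. The zero set of $G$ consists of the circle $y=0$ and the isolated point $(\frac12,\frac12)$. Hence $G$ has positive depth, and this process is also exponentially slow.

The normalized bias $w\propto e^{\beta W}$ has $1/\min w\lesssim1$ and leaves the potential $\beta(2c+G)$. This potential does not increase when we move first $x$ and then $y$ to $0$. Its depth is therefore zero, and $t^*\lesssim1$.

To bound $\tau(S)$, let $f$ be $\mathcal E$-orthogonal to $\mathcal V_S$. Then $q(x)\,\mathbb E[\partial_xf\mid x]$ is a constant $j$, and
$$j^2e^{2\beta}\lesssim j^2\int q^{-1}dx\le\mathcal E(f).$$
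On the strip $|x|\le\frac14$, $\mu$ is a product measure. There $\bar f=\mathbb E[f\mid x]$ satisfies $|\bar f'|^2=j^2/q^2\lesssim\mathcal E(f)$. The Poincaré inequality in $y$ gives $\int_{\rm strip}(f-\bar f)^2d\mu\lesssim\mathcal E(f)$.

Let $\zeta(x)$ be a fixed cutoff supported in the strip and equal to 1 on the support of $W$. Put $\tilde f=f-\zeta(f-\bar f)$. Since $w\le1$ off the support of $W$, we get $\mathcal E_w(\tilde f)\lesssim\mathcal E(f)$. Hence
$$\operatorname{Var}f\le2\|f-\tilde f\|^2+2\operatorname{cost}(w)\,\mathcal E_w(\tilde f)\lesssim\mathcal E(f).\qquad∎$$

Both algorithms thus sample this system at polynomial cost. No analysis that passes through the mixing of the free energy biased process could show this.

### 6.2 The price of a large dictionary

In sparse regression, the sample size grows only logarithmically with the number of candidates. The cost of sampling with general windows cannot behave this way.

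**Proposition 12.** *There are arbitrarily large families of $R$ windows, and of potentials, for which $t_{\rm win}$, $\Lambda$, $L$ and $H_0$ are polylogarithmic in $R$, but any algorithm with error at most $\frac14$ needs $\Omega(R)$ evaluations of $V$ or its derivatives.*

**Proof** On the unit sphere of dimension $d$, choose $R-1=e^{\Theta(d)}$ disjoint caps of radius $\pi/6$. Let $\vartheta_i$ be the angle to the center of cap $i$. Let $\zeta$ be a smooth cutoff equal to 1 on $[0,\pi/12]$ and to 0 beyond $\pi/6$. Put $V_i=-Ad\,\zeta(\vartheta_i)$, with the constant $A$ large enough that cap $i$ has mass at least $\frac34$.

Define the windows
$$\psi_i\propto e^{V_i}(\sin^2\vartheta_i+1/d)^{-(d-1)/2},\qquad i=2,\dots,R,$$
scaled to have maximum 1. Then $\Lambda$, $L$ and the entropy $H_0$ of the uniform law are polynomial in $d$.

Take $V=V_i$ and the normalized bias $w\propto\psi_i$. Under $w\mu$, the angle $\vartheta_i$ has density proportional to
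$$\big(1+1/(d\sin^2\vartheta)\big)^{-(d-1)/2}.$$
This density is unimodal on $[0,\pi]$, so its Poincaré constant is at most $\pi^2$. The remaining polar coordinate is independent and uniform on a sphere. Tensorization gives $t_{\rm rel}(w)\le\pi^2$.

On $[\pi/12,11\pi/12]$ this density is bounded below, while the density of $\vartheta_i$ under $\mu$ is $O(d)$. Outside this interval, $w$ increases towards the poles. So $\min w=\Omega(1/d)$, and $t_{\rm win}=O(d)$ by Lemma 2.

An algorithm behaves as it would for $V=0$ until it evaluates a point of cap $i$. If it makes $Q$ evaluations, there is thus an $i$ for which its output lies in cap $i$ with probability at most $(Q+1)/(R-1)$. This probability must be at least $\frac12$. ∎

## 7 Conclusion

A dictionary that contains good coordinates suffices for sampling, whether these coordinates support a fast bias or explain the slow diffusion coordinates. The usual order of work can therefore be reversed. One can sample first with the whole dictionary, and then apply a method such as ManifoldLasso to interpret the sample.

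The guarantees count the time of exactly simulated diffusions, and we have not analyzed discretization. They are polynomial for fixed support size $s$, and their exponents are too large to predict practical run times. We also do not show that a small ManifoldLasso loss implies a small residual time. The bound (4) suggests that, when the purpose is sampling, the errors of the slowest coordinates should be weighted much more heavily.

## Appendix: Bounding the current

Here we prove Lemma 7. Let $A(z)$ be the conditional mean of the Gram matrix given $g_S=z$. Its eigenvalues lie in $[1/\kappa,\kappa]$, and the equation for $u$ reads
$$\int\nabla u^{\mathsf T}A\,\nabla\zeta\;q\,dz=\int\tilde v\,\zeta\,q\,dz. \tag{12}$$

Put $r=1/N$. For a cube $Q$, let $Q^*$ be the concentric cube of side $3r$, and let $q_Q$ be the value of $q$ at the center. On $Q^*$ the ratio $q/q_Q$ lies in $[e^{-3/2},e^{3/2}]$. Let $c$ be a median of $u$ on $Q^*$ for Lebesgue measure.

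**Truncation.** For $k>0$, let $u_k=\max(-k,\min(u-c,k))$. Testing (12) with $u_k$ gives $\int|\nabla u_k|^2q\le\kappa k$. Since $0$ is a median of $u_k$ on $Q^*$, the Poincaré inequality yields
$$k^2\,\big|\{|u-c|>k\}\cap Q^*\big|\le\int_{Q^*}u_k^2\le Cr^2k/q_Q .$$

Choose $k=\Gamma r^{2-s}/q_Q$, where $\Gamma$ is a large constant. The function $y=(|u-c|-k)_+$ then vanishes outside a fraction $C/\Gamma\le\frac12$ of $Q^*$. Hölder's inequality and the Sobolev–Poincaré inequality with exponent $2+2/s$ give
$$\int_{Q^*}y^2\le C\Gamma^{-1/(s+1)}r^2\int_{Q^*}|\nabla u|^2 .$$
As $|u-c|\le k+y$, we obtain
$$\int_{Q^*}(u-c)^2\le Ck^2r^s+C\Gamma^{-1/(s+1)}r^2\int_{Q^*}|\nabla u|^2. \tag{13}$$

**Local energy.** Let $\omega$ be a cutoff equal to 1 on $Q$ and supported in $Q^*$, with $|\nabla\omega|\le C/r$. Testing (12) with $\omega^2(u-c)$ and applying Young's inequality gives
$$\int_Q|\nabla u|^2\le Cr^{-2}\int_{Q^*}(u-c)^2+Cr^2\int_{Q^*}\tilde v^2. \tag{14}$$

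**Summation.** Insert (13) into (14), multiply by $q_Q^2$, and sum over the $r^{-s}$ cubes. The cubes $Q^*$ have bounded overlap. For the finite quantity $X=\int q^2|\nabla u|^2$ we get
$$X\le C\Gamma^2r^{2-2s}+C\Gamma^{-1/(s+1)}X+Cr^2\int(q\tilde v)^2 .$$

Since $\tilde v$ is constant on cubes and $\int|\tilde v|q\le1$, we have $|q\tilde v|\le Cr^{-s}$. The last term is therefore at most $Cr^{2-s}$. Choose $\Gamma$ so that the coefficient of $X$ on the right is at most $\frac12$. Then $X\le CN^{2s-2}$. ∎
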